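# Björck Rectification Can Double the Bitwidth of Quantized Eigenvector Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

4-bit Shampoo stores the eigenvector matrix of each preconditioner entry by entry and restores its orthogonality with a few Björck iterations. After nearest rounding, this rectification reduces the error by a constant factor. In this paper, we ask how much it can achieve when the rounding is chosen with the rectification in mind. We answer the question up to absolute constants for a uniformly random orthogonal matrix, and hence for any eigenvector matrix after a random rotation. On a uniform grid where nearest rounding has relative error of order $\alpha$, the best error after $t$ iterations is of order $\alpha^{2/(1+2^{-t})}$, for every matrix order $n\ge\ln(1/\alpha)$. One iteration gives $\alpha^{4/3}$, and full rectification squares the error. With $b$-bit entries, the error is $O(b4^{-b})$, whereas no code of the same size improves on the order $4^{-b}$. These are existence results. We also give a cubic-time rounding algorithm that asymptotically gains one bit over rectified nearest rounding.

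## 1 Introduction

Shampoo [1] preconditions gradients with inverse roots of positive definite (PD) matrices, and storing these matrices is expensive. Wang et al. [2] reduce the cost by quantizing the eigenvector matrix $U$ of each preconditioner to 4 bits. Before using the stored matrix, they rectify it with one or four Björck iterations [3].

This format is redundant. An orthogonal matrix of order $n$ has $n^2$ entries but only $n(n-1)/2$ degrees of freedom. Wang et al. list a consequence as their first limitation: the memory for $b$-bit eigenvectors would hold a symmetric matrix at $2b$ bits. Rectification appears to recover little of this loss. In their Table 1, it multiplies the relative error by a factor between 0.63 and 0.72, which is worth about half a bit.

Their quantizer, however, does not take the rectification into account. A grid matrix that is farther from $U$ can be closer to $U$ after rectification. This suggests a question: *with entrywise storage and $t$ Björck iterations as the decoder, how accurate is the best rounding?* To our knowledge, it has not been studied.

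**Contributions:** We determine this accuracy for uniform grids, among all stored matrices in the usual convergence region of the iteration.

Firstly, we prove that the optimal error is $\Theta(\alpha^{\gamma_t})$, where $\alpha/\sqrt n$ is the grid step and $\gamma_t=2/(1+2^{-t})$ (Theorem 1). The constants do not depend on $n$, $t$ or $\alpha$. Earlier bounds for entrywise quantization of orthogonal matrices are of first order in the grid step [2, 4].

| Björck iterations $t$ | 0 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Exponent of nearest rounding | 1 | 1 | 1 | 1 | 1 |
| Optimal exponent $\gamma_t$ | 1 | 4/3 | 8/5 | 32/17 | 2 |

Secondly, we show that the redundancy of the format need cost almost nothing. Rectified $b$-bit eigenvectors can represent any power of a preconditioner to $2b-O(\log b)$ bits, whatever its condition number (Corollary 1).

Finally, we give an $O(n^3)$ algorithm that asymptotically halves the error that survives rectification (Proposition 3).

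## 2 Preliminaries

In this section, we fix the storage format and the error criterion.

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\operatorname{sym}(X)=(X+X^{\mathsf T})/2$, and $\operatorname{skew}(X)=(X-X^{\mathsf T})/2$. A Haar matrix is uniform on the orthogonal group $\mathrm O(n)$. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge2$.

### 2.1 Orthogonal Rectification

Starting from $\mathcal B_0(V)=V$, the Björck iteration is

$$\mathcal B_{t+1}(V)=\tfrac32\mathcal B_t(V)-\tfrac12\mathcal B_t(V)\mathcal B_t(V)^{\mathsf T}\mathcal B_t(V).$$

For $\|V\|_2<\sqrt3$ it has a limit $\mathcal B_\infty(V)$, which is the orthogonal polar factor when $V$ is nonsingular. Each iteration applies $\varphi(x)=(3x-x^3)/2$ to the singular values. This polynomial maps $[0,\sqrt3]$ into $[0,1]$, and $1-\varphi(x)=(1-x)^2(2+x)/2$. Its $t$-th iterate therefore satisfies

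$$|1-x|^{2^t}\le|1-\varphi_t(x)|\le(2|1-x|)^{2^t},\qquad 0\le x\le\sqrt3. \tag{1}$$

### 2.2 Quantization Errors

Let $0<\alpha\le1/2$ and $\delta=\alpha/\sqrt n$. We call $V$ *admissible* if $V\in\delta\mathbb Z^{n\times n}$ and $\|V\|_2<\sqrt3$. For Haar $U$, define

$$\mathcal E_t(n,\alpha)=\Big(\mathbb E\min_{V\text{ admissible}}\tfrac1n\|\mathcal B_t(V)-U\|_F^2\Big)^{1/2}.$$

This is the smallest achievable root mean square error per eigenvector.

For a PD matrix $A=U\Lambda U^{\mathsf T}$ and decoded eigenvectors $\widehat U$, the normwise relative error in $A^s$ is

$$\mathrm{NRE}=\|\widehat U\Lambda^s\widehat U^{\mathsf T}-A^s\|_F/\|A^s\|_F.$$

Shampoo uses $s=-1/4$. As in [2], the eigenvalues are not quantized.

## 3 Methodology

In this section, we explain where rounding errors can be hidden and how to place them there.

### 3.1 Hiding Errors in the Normal Space

The difference $V-U$ has a *tangent* part $U\operatorname{skew}(U^{\mathsf T}V)$ and a *normal* part $U\operatorname{sym}(U^{\mathsf T}V)-U$. To first order, rectification keeps the former and removes the latter.

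**Lemma 1.** *If $U$ is orthogonal and $\|V-U\|_2\le\rho\le1/4$, then*

$$\|\mathcal B_t(V)-U\|_F\le\sqrt n\,(2\rho)^{2^t}+\frac{\|\operatorname{skew}(U^{\mathsf T}V)\|_F}{1-\rho}.$$

*The first term is zero for $t=\infty$.*

A volume count suggests the exponent. Matrices with relative normal error $\rho$ and relative tangent error $\varepsilon$ fill about $(\rho\varepsilon/\alpha^2)^{n^2/2}$ grid cells. Setting $\rho\varepsilon=\alpha^2$ and $\varepsilon=\rho^{2^t}$ gives $\varepsilon=\alpha^{\gamma_t}$.

This count is not a proof. The region is much thinner than a grid cell, and it can miss the grid. For small $\alpha$, take a skew-symmetric $S$ with off-diagonal entries $\pm\delta/4$ and $\|S\|_2\le C\alpha$, and put $U=S+(I+S^2)^{1/2}$. For a grid matrix $V$, the entries of $\operatorname{skew}(V)$ are multiples of $\delta/2$. Hence

$$\|\operatorname{skew}(U^{\mathsf T}V)\|_F\ge\tfrac{\alpha}{4}\sqrt{n-1}-C\alpha\|V-U\|_F .$$

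No grid matrix near this $U$ improves on the order $\alpha$. We must show that such obstructions are rare.

### 3.2 Selecting the Dither

We use random noise, or *dither*, that is wide in the normal space and narrow in the tangent space. In grid units, it is

$$X=\sigma U\operatorname{sym}(G)+(M/\sigma)G', \tag{2}$$

where $G,G'$ are independent standard Gaussian matrices and $M$ is a constant. If $X$ is nearly uniform modulo $\mathbb Z^{n\times n}$, two coupled copies can move $U/\delta$ almost onto the grid. The Fourier coefficients of $X$ modulo the grid are bounded by the terms of

$$\Theta(U)=\sum_{Y\in\mathbb Z^{n\times n}}\exp\Big(-\sigma^2\|\operatorname{sym}(U^{\mathsf T}Y)\|_F^2-\frac{M^2}{\sigma^2}\|Y\|_F^2\Big). \tag{3}$$

The difficulty is that the tangent space is far from a generic subspace. Suppose that $n$ is even and $Y$ is a multiple of an orthogonal matrix. Then $\operatorname{sym}(U^{\mathsf T}Y)=0$ imposes about $n^2/4$ conditions on $U$, half the expected number. Clustered singular values and low rank cause similar losses. We show that the integer matrices suffering each loss are few enough to compensate for it.

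### 3.3 A Cubic-Time Algorithm

The dither argument does not give an efficient search. Algorithm 1 obtains a constant-factor gain efficiently. It shifts each column so that its error mirrors the errors already made, which keeps $U^{\mathsf T}V$ nearly symmetric. It then rounds the column by the nearest-plane rule [5, 6, 7], steering the new error away from earlier eigenvectors. The grid offsets are shared randomness.

**Algorithm 1: Rectification-aware rounding**

**Input:** orthogonal $U=[u_i]$, damping $\lambda\in(0,1]$, independent offsets $\Xi_{jk}$ uniform on $[0,\delta)$.

For $k=1,\dots,n$:

1. Set $P=\sum_{i<k}u_iu_i^{\mathsf T}$ and $y_k=u_k+\sum_{i<k}\langle u_k,v_i\rangle u_i$.
2. Factor $P+\lambda I=T^{\mathsf T}DT$, with $T$ unit lower triangular and $D$ diagonal.
3. For $j=1,\dots,n$, choose $(v_k)_j\in\Xi_{jk}+\delta\mathbb Z$ so that $|(T(v_k-y_k))_j|\le\delta/2$.

**Output:** $V=[v_k]$.

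## 4 Theoretical Analysis

In this section, we state the results. The main technical estimate bounds the sum (3).

**Proposition 1.** *There are absolute constants $\sigma_0\ge M\ge1$ such that, for Haar $U$ and $\sigma_0\le\sigma\le e^n$,*

$$\ln\mathbb E\,\Theta(U)\le n^2\sigma^{-4}.$$

It allows us to enlarge the normal error by a factor $\sigma$ and shrink the tangent error by the same factor.

**Proposition 2.** *Let $1\le\sigma\le1/\alpha\le e^n$. There is a random $V\in\delta\mathbb Z^{n\times n}$, coupled with a Haar matrix $U$, such that*

1. $\mathbb E\|\operatorname{skew}(U^{\mathsf T}V)\|_F^2\le Cn\alpha^2/\sigma^2$;
2. $\|V-U\|_2\le C\alpha\sigma$ *with probability at least* $1-C\alpha^4$;
3. $|V_{ij}/\delta|\le C\alpha^{-1}\sqrt{\ln(1/\alpha)}$ *for all* $i,j$.

Together with Lemma 1 and a counting bound, this answers our question.

**Theorem 1.** *Let $0<\alpha\le1/2$, $n\ge\max\{2,\ln(1/\alpha)\}$ and $t\in\{0,1,\dots,\infty\}$. Then*

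$$c\,\alpha^{\gamma_t}\le\mathcal E_t(n,\alpha)\le C\alpha^{\gamma_t},\qquad \gamma_t=\frac2{1+2^{-t}}.$$

*The upper bound remains true when $V$ must also satisfy Proposition 2(3).*

To treat a fixed preconditioner, we draw an independent Haar matrix $\Omega$, encode $\Omega U$, and decode $\widehat U=\Omega^{\mathsf T}\mathcal B_t(V)$. The matrix $\Omega$ is shared randomness and is not counted in the storage. One rotation can serve all blocks of the same order.

**Corollary 1.** *Let $n\ge b\ge2$.*

1. *For each $t$ there is an encoder that stores $V/\delta$ as $b$-bit integers, with $\delta$ depending only on $n$ and $b$, such that for every PD matrix $A$ and every real $s$,*
$$(\mathbb E\,\mathrm{NRE}^2)^{1/2}\le C(\sqrt b\,2^{-b})^{\gamma_t}.$$
*The same bound holds for the root mean square error of each eigenvector.*
2. *Every code with $bn^2$ bits, with any decoder, satisfies $(\mathbb E\frac1n\|\widehat U-U\|_F^2)^{1/2}\ge c\,4^{-b}$ for Haar $U$.*

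For $t=\infty$, the factor $b$ between the two bounds comes from using a fixed-width field for each entry. There are at most $(C/\alpha)^{n^2}$ admissible matrices, so storing the index of $V$ removes this factor.

We now turn to Algorithm 1. Nearest rounding to the same offset grid has independent uniform errors. Its mean squared tangent error is therefore $e_0=n(n-1)\delta^2/24$.

**Proposition 3.** *Algorithm 1 can be run in $O(n^3)$ arithmetic operations. For Haar $U$,*

$$\mathbb E\|\operatorname{skew}(U^{\mathsf T}V)\|_F^2\le\Big(\frac14+\frac3{n-1}+6\lambda\ln\frac e\lambda\Big)e_0,$$

*and $\|V-U\|_2\le C\alpha/\sqrt\lambda$ with probability at least $1-e^{-4n}$.*

Take $\lambda=\sqrt\alpha$ and $t\ge1$, and let $\alpha\to0$ with $n\ge\ln(1/\alpha)$. Outside the exceptional event, Lemma 1 bounds the root mean square error per eigenvector by $(1+o(1))\alpha/\sqrt{96}$. The corresponding value for nearest rounding is $\alpha/\sqrt{24}$. The algorithm thus gains as much as halving the grid step. Appendices A–C contain all proofs.

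## 5 Related Work

**Low-bit optimizers.** Dettmers et al. [8] quantize first-order states, and Wang et al. [2] introduce eigenvector quantization with rectification. Li et al. [9] avoid the redundant format by quantizing Cholesky factors. MuonQ [10] is closest in motivation. It designs a momentum quantizer around the fact that orthogonalization removes errors in singular values. Its error bound is of first order in the quantization error.

**Quantizing orthogonal matrices.** Foucault et al. [4] bound the loss of orthogonality under nearest rounding, and apply Björck iterations before quantization. Storing Givens angles [11] removes the redundancy by changing the format and the decoder. The benchmark $4^{-b}$ in Corollary 1(2) is a standard metric entropy bound, as in [12]. Our contribution is to reach it with a plain grid and the Björck decoder, and to find the exponent for each finite $t$.

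**Noise shaping and lattices.** Moving errors into the kernel of a linear decoder is the principle of noise shaping [13]. Step 3 of Algorithm 1 and its analysis through pivots follow [5, 6, 7]. Sums such as (3) underlie the smoothing parameter of Micciancio and Regev [14]. Writing a fixed target as the sum of two uniform ones is a covering-radius argument from [15]. Balancing net sizes against small-ball probabilities follows the strategy of Rudelson and Vershynin [16].

## 6 Conclusions, Limitations, and Broader Impact

With the best rounding, $t$ Björck iterations multiply the number of correct bits by $2/(1+2^{-t})$. In the limit, they recover the factor of two that entrywise storage appears to waste.

**Limitations.** We do not know a polynomial-time encoder that attains an exponent above 1 uniformly in $n$. The constants in Theorem 1 are not optimized, so it makes no numerical prediction at $b=4$. We analyze uniform grids, whereas [2] uses block-wise nonuniform grids, and Proposition 3 does not account for clipping. The results concern a single encoding, and we report no training experiments.

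**Broader Impact.** The results also apply to other methods that store a square orthogonal matrix and can rectify it before use.

## Appendix A: Technical Tools

We use the following known facts. Balls are Frobenius balls unless stated otherwise.

- **(T1)** [17] The polar factors of nonsingular square matrices $A,B$ differ in Frobenius norm by at most $2\|A-B\|_F/(s_{\min}(A)+s_{\min}(B))$.
- **(T2)** (Mirsky) The sorted singular value vectors of $A,B$ are at Euclidean distance at most $\|A-B\|_F$.
- **(T3)** [18] If an $n\times n$ matrix $Z$ is within squared Frobenius distance $\tau$ of a matrix of rank at most $q$, then the projector $P$ onto the span of some $\min\{2q,n\}$ columns of $Z$ satisfies $\|Z-PZ\|_F^2\le2\tau$.
- **(T4)** [19] If $f$ is $\ell$-Lipschitz on $\mathrm{SO}(m)$ in Frobenius norm and $m\ge3$, then $\Pr(|f-\mathbb Ef|\ge u)\le2e^{-cmu^2/\ell^2}$.
- **(T5)** [20] A law $\mu$ and a product law $\pi$ on $N$ coordinates have a coupling that differs in at most $\sqrt{N\,\mathrm{KL}(\mu\|\pi)/2}$ coordinates in expectation.
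- **(T6)** [21] An $n\times n$ matrix with i.i.d. centered entries satisfies $\mathbb E\|Z\|_2\le C\sqrt n\,(\mathbb EZ_{11}^4)^{1/4}$.
- **(T7)** (Net bound) If $x^{\mathsf T}Zy$ is centered and $\kappa$-subgaussian for all unit $x,y\in\mathbb R^n$, then $\|Z\|_2\le C\kappa\sqrt n$ with probability at least $1-e^{-4n}$.

**More notations.** On skew-symmetric matrices of order $r$, let $\operatorname{Cay}(X)=(I+X)(I-X)^{-1}$ and $\mathcal K=\{X:\|X\|_2\le1\}$. Let $\nu$ be the law with independent $N(0,1/r)$ entries above the diagonal. For an isotropic Gaussian measure such as $\nu$ and a linear contraction $\Phi$, a change of variables gives

$$\nu(\Phi S)\ge|\det\Phi|\,\nu(S). \tag{4}$$

Partition $\mathrm O(r)$ into at most $5^{r^2}$ *cells* of spectral diameter at most 1. If $O,O_0$ share a cell, then $O=\operatorname{Cay}(X)O_0$ with $X\in\mathcal K$ and $\|X\|_F\le\|O-O_0\|_F$. Indeed, take $X=(R-I)(R+I)^{-1}$ with $R=OO_0^{\mathsf T}$.

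**Lemma 2.**

1. *For measurable $S\subset\mathcal K$, the Haar measure of $\operatorname{Cay}(S)$ is within a factor $C^{r^2}$ of $\nu(S)$.*
2. *For $X,X'\in\mathcal K$ and any $A$,*
$$\|XA-AX'\|_F\le\|\operatorname{Cay}(X)A-A\operatorname{Cay}(X')\|_F\le2\|XA-AX'\|_F.$$
3. *Let $r\ge2$, $d=r(r-1)/2$ and $0<\varepsilon\le1$. Every ball of radius $\varepsilon\sqrt r$ has Haar measure at most $(C\varepsilon)^d$, and $(C/\varepsilon)^d$ such balls cover $\mathrm O(r)$.*

*Proof.* (1) The Haar density in this chart is proportional to $\det(I+X)^{-(r-1)}$ [22]. Both this density and that of $\nu$ vary by a factor at most $C^{r^2}$ on $\mathcal K$. Both measures give $\mathcal K$ mass between $C^{-r^2}$ and 1. For Haar measure this follows by translating the largest cell. For $\nu$ it follows from (T7) and (4).

(2) The middle matrix equals $2(I-X)^{-1}(XA-AX')(I-X')^{-1}$. The singular values of $I-X$ and $I-X'$ lie in $[1,\sqrt2]$.

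(3) Within each cell, the ball has measure at most $C^{r^2}\nu(\|X\|_F\le2\varepsilon\sqrt r)$. Summing over cells gives $(C\varepsilon)^d$, since $r^2\le4d$. Conversely, the ball of radius $\varepsilon\sqrt r/2$ around $I$ contains $\operatorname{Cay}(\varepsilon\mathcal K/4)$, which has measure at least $(c\varepsilon)^d$. A maximal packing gives the cover. ∎

## Appendix B: Proof of Proposition 1

**More notations.** Put $h(y)=\sqrt{1+y^2}$. For a nonnegative $x\in\mathbb R^r$ with $r\le n$, define

$$J_0(x)=\prod_{i<j\le r}h(x_i+x_j)h(x_i-x_j),\qquad J(x)=J_0(x)\prod_{i\le r}h(x_i)^{2(n-r)}.$$

Thus $J(x)$ is $J_0$ of $x$ padded with zeros to length $n$. Empty products equal 1. Since $\ln h$ is $\frac12$-Lipschitz and $h(uy)\le uh(y)$ for $u\ge1$,

$$\ln J\text{ and }\ln J_0\text{ are }n\text{-Lipschitz in }\ell_1,\qquad J(ux)\le u^{2rn}J(x)\quad(u\ge1). \tag{5}$$

Let $W$ be the first $r\ge1$ columns of a Haar matrix. Split it into its top $r\times r$ block $W_1$ and the remaining block $W_2$. Write $W_1=OH$ with $H=(I-W_2^{\mathsf T}W_2)^{1/2}$. By left invariance, $O$ is Haar on $\mathrm O(r)$ and independent of $W_2$. Put $D=\operatorname{Diag}(x)$. Since $(I-H)^2\preceq I-H^2$,

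$$\|(W_1-O)D\|_F\le\|W_2D\|_F. \tag{6}$$

### B.1 Matrices with Given Singular Values

The same function $J$ bounds the size of a set of matrices with given singular values and the chance that one of them is nearly tangent.

**Lemma 3.** *The $n\times n$ matrices with singular values $(x,0,\dots,0)$ can be covered by $C^{rn}J(x)$ balls of radius $12\sqrt r$.*

*Proof.* Let $W'$ be an independent copy of $W$. The matrix $WDW'^{\mathsf T}$ has the invariant law on this set. By homogeneity and a maximal packing, it suffices to prove

$$\Pr(\|WDW'^{\mathsf T}-D\oplus0\|_F\le6\sqrt r)\ge C^{-rn}/J(x).$$

By (6), this event follows from three independent events:

$$\|W_2D\|_F\le\sqrt r,\qquad\|W_2'D\|_F\le\sqrt r,\qquad\|OD-DO'\|_F\le2\sqrt r.$$

Given its predecessors, column $i$ of $W$ is uniform on the unit sphere of their orthogonal complement. This space meets $\mathbb R^r\times\{0\}$ in a nonzero subspace of codimension at most $n-r$. The column lies within $1/h(x_i)$ of that subspace with probability at least $C^{-n}h(x_i)^{-(n-r)}$. To see this, normalize a Gaussian vector whose component in the subspace has norm at least $\sqrt n$ and whose other component has norm at most $\sqrt n/h(x_i)$. Each of the first two events therefore has probability at least $C^{-rn}\prod_ih(x_i)^{-(n-r)}$.

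For the third event, let $X,X'$ be skew-symmetric and put $z_{ij}^\pm=(X_{ij}\mp X'_{ij})/\sqrt2$. Then

$$\|XD-DX'\|_F^2=\sum_{i<j}\sum_\pm(x_i\pm x_j)^2(z_{ij}^\pm)^2.$$

Let $\Phi$ multiply $z_{ij}^\pm$ by $c/h(x_i\pm x_j)$, and let $S=\{(X,X')\in\mathcal K^2:\|XD-DX'\|_F\le\sqrt r\}$. For small $c$, Markov's inequality and (T7) show that $\Phi$ sends a sample of $\nu\otimes\nu$ into $S$ with probability at least $1/2$. By (4), $S$ has measure at least $C^{-r^2}/J_0(x)$. Lemma 2(1)(2) transfers this bound to the third event. ∎

**Lemma 4.** *Let $[WD,0]$ be $WD$ padded to order $n$. Then*

$$\mathbb E\exp\big(-\tfrac n4\|\operatorname{sym}([WD,0])\|_F^2\big)\le C^{rn}J(x)^{-1/2}.$$

*Proof.* It suffices to show that

$$\Pr(\|\operatorname{sym}([WD,0])\|_F\le\sqrt r)\le C^{rn}J(x)^{-1/2}. \tag{7}$$

Indeed, (7) applied to $x/u$ and (5) bound the probability at radius $u\sqrt r$ by $(Cu)^{rn}J(x)^{-1/2}$. Moreover, $\sum_{u=1}^\infty u^{rn}e^{-(u-1)^2rn/4}\le C^{rn}$.

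The squared norm in (7) equals $\|\operatorname{sym}(W_1D)\|_F^2+\frac12\|W_2D\|_F^2$. By (6), the event in (7) implies the independent events

$$\|W_2D\|_F\le\sqrt{2r},\qquad\|\operatorname{sym}(OD)\|_F\le3\sqrt r.$$

The polar decomposition of a standard Gaussian $(n-r)\times n$ matrix provides a matrix $S$, independent of $W_2$, such that $G=SW_2$ is standard Gaussian. Also $\Pr(\|S\|_2\le C\sqrt n)\ge1/2$. So the first event has probability at most

$$2\Pr(\|GD\|_F\le C\sqrt{rn})\le C^{rn}\,\mathbb Ee^{-\|GD\|_F^2/2}=C^{rn}\prod_ih(x_i)^{-(n-r)}.$$

In each cell meeting the second event, choose a point $O_0$ of that event and put $A=\operatorname{skew}(O_0D)$. Then $\|O_0D-A\|_F\le3\sqrt r$. Any other point $\operatorname{Cay}(X)O_0$ of the event in this cell satisfies

$$\|\operatorname{Cay}(X)A-A\operatorname{Cay}(-X)\|_F=2\|\operatorname{sym}(\operatorname{Cay}(X)A)\|_F\le12\sqrt r.$$

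Let $\mathcal TX=XA+AX$. By Lemma 2, the cell contributes at most

$$C^{r^2}\nu(\|\mathcal TX\|_F\le12\sqrt r)\le C^{r^2}\mathbb E_\nu e^{-r\|\mathcal TX\|_F^2/4}=C^{r^2}\Delta^{-1/2},$$

where $\Delta$ is the determinant of $I+\mathcal T^*\mathcal T$ on skew-symmetric matrices.

On all square matrices, $\mathcal T$ is skew-adjoint and exchanges the symmetric and skew-symmetric subspaces. The full determinant of $I+\mathcal T^*\mathcal T$ is therefore $\Delta^2$. Let $\mathrm i\omega_j$ be the eigenvalues of $A$, so that those of $\mathcal T$ are $\mathrm i(\omega_j+\omega_k)$. The multiset $\{\omega_j\}$ is invariant under negation. Hence

$$\Delta=\prod_{j,k}h(\omega_j+\omega_k)=\prod_{j,k}\big[h(\omega_j+\omega_k)h(\omega_j-\omega_k)\big]^{1/2}\ge J_0(|\omega|).$$

By (T2), the sorted vectors $|\omega|$ and $x$ are within $3r$ in $\ell_1$. Thus $\Delta\ge e^{-3rn}J_0(x)$ by (5). Summing over cells and multiplying the two probabilities proves (7). ∎

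### B.2 Summing over Integer Matrices

For a matrix $Y$, let $s_1\ge\dots\ge s_n$ be the singular values of $Y/\sqrt n$. Put $s^{(r)}=(s_1,\dots,s_r)$ and $\tau_r=n\sum_{i>r}s_i^2$. Thus $\tau_r$ is the squared error of a best rank-$r$ approximation of $Y$. For $0\le r\le n$, define

$$w_r(Y)=J(s^{(r)})^{-1}\exp\Big(-\sigma\tau_r-\frac{n\|s^{(r)}\|_2^2}{2L^2}\Big).$$

**Lemma 5.** *For $r\ge1$, $\sigma\ge40$ and $1\le L\le e^n$,*

$$\sum_{Y\in\mathbb Z^{n\times n}}w_r(Y)\le C^{rn}\exp(3n^2e^{-\sigma/40}).$$

*Proof.* Group the matrices by $m=\lfloor s^{(r)}\rfloor$. Within a group, $J(s^{(r)})\ge e^{-rn}J(m)$. By Lemma 3, the best rank-$r$ approximations in the group are covered by $C^{rn}J(m)$ balls of radius $13\sqrt{rn}$. Also,

$$\sum_me^{-n\|m\|_2^2/(2L^2)}\le(CL)^r\le C^{rn}.$$

It therefore suffices to prove the stated bound for $\sum_Ye^{-\sigma\tau_r(Y)}$, summed over the matrices assigned to one ball.

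Choose $Y_0$ among them with the smallest $\tau_r$. For any such $Y$, put $Z=Y-Y_0$ and $\tau=\tau_r(Y)$. The integer matrix $Z$ satisfies $\|Z\|_F^2\le Crn+8\tau$. It is within squared distance $4\tau$ of a matrix of rank at most $2r$.

Let $k=\min\{4r,n\}$. Apply (T3) to $Z$ and $Z^{\mathsf T}$. This gives a matrix $Z_1$ of $k$ columns and a matrix $Z_2$ of $k$ rows whose associated projectors $P,Q$ satisfy $\|Z-PZQ\|_F^2\le16\tau$.

Fix orthonormal bases of the two spans, determined by $Z_1$ and $Z_2$. In these bases, $PZQ$ has at most $k^2$ coefficients. Round them toward zero to get an integer array $N$, and let $\widehat Z$ be the matrix that it represents. Then $\widehat Z$ is determined by $(Z_1,Z_2,N)$, and $\|Z-\widehat Z\|_F^2\le16\tau+k^2$. Each of $Z_1,Z_2,N$ has norm at most $\|Z\|_F$.

Take $a=\min\{\ln(en/r),\sigma/40\}\ge1$. Since $ak^2\le16rn$,

$$\|Z_1\|_F^2+\|Z_2\|_F^2+\|N\|_F^2+a\|Z-\widehat Z\|_F^2\le Crn+(24+16a)\tau\le Crn+\sigma\tau. \tag{8}$$

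Poisson summation gives, for every real $y$,

$$\sum_{z\in\mathbb Z}e^{-a(z-y)^2}\le\sum_{z\in\mathbb Z}e^{-az^2}\le1+3e^{-a}.$$

Bound $e^{-\sigma\tau}$ by (8). Sum first over all integer $Z$ and then over all integer $Z_1,Z_2,N$. This yields

$$\sum_Ye^{-\sigma\tau_r(Y)}\le e^{Crn}\,3^{3kn}\exp(3n^2e^{-a}).$$

Finally, $n^2e^{-a}\le rn+n^2e^{-\sigma/40}$. ∎

Write $F(Y)=\mathbb E\exp(-\sigma^2\|\operatorname{sym}(U^{\mathsf T}Y)\|_F^2)$ and $r(\theta)=\#\{i:s_i>\theta\}$. The next lemma uses the large and the small singular values together.

**Lemma 6.** *Let $1/\sigma\le\theta'\le\theta$, $r=r(\theta)$ and $r'=r(\theta')$. If $\theta'=\theta$ or $r'\le n/4$, then*

$$F(Y)\le C^{rn+1}J(s^{(r)}/\theta)^{-1/2}\exp(-c\,\tau_{r'}/\theta'^2).$$

*Proof.* By invariance, we may replace $\operatorname{sym}(U^{\mathsf T}Y)$ with $E=\operatorname{sym}(U\Sigma)$, where $\Sigma=\sqrt n\operatorname{Diag}(s)$. Let $E_1$ be the same expression with all but the first $r$ entries of $s$ set to zero. Let $E_2$ be the principal submatrix of $E$ on the indices above $r'$.

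The matrix $E_1$ has rank at most $2r$, and $\|E-E_1\|_2\le\theta\sqrt n$. Projecting onto its range gives $\|E_1\|_F\le\|E\|_F+\theta\sqrt{2rn}$. Hence

$$\sigma^2\|E\|_F^2\ge\frac{\|E_1\|_F^2}{4\theta^2}-rn+\frac{f^2}2,\qquad f=\|E_2\|_F/\theta'.$$

Condition on the first $r$ columns of $U$, which determine $E_1$, and on $\det U$. By Lemma 4, it remains to prove that conditionally

$$\mathbb Ee^{-f^2/2}\le C^{rn+1}e^{-c\tau_{r'}/\theta'^2}.$$

Always $\tau_{r'}/\theta'^2\le n^2$. So the bound is trivial if $n\le3$. It is also trivial if $r'>n/4$, because then $r=r'$.

Otherwise, the remaining columns are a fixed orthonormal frame times a uniform element of $\mathrm{SO}(n-r)$, where $n-r\ge3n/4\ge3$. For distinct $i,j>r'$, changing the signs of column $j$ and a third free column shows that $\mathbb EU_{ij}U_{ji}=0$. For $j>r'$ we also have

$$\sum_{i>r'}\mathbb EU_{ij}^2\ge\frac{n-r'-r}{n-r}\ge\frac12.$$

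Expanding $\|E_2\|_F^2$ gives $m^2:=\mathbb Ef^2\ge\tau_{r'}/(4\theta'^2)$. The function $f$ is $\sqrt n$-Lipschitz, so (T4) gives $\mathbb Ef\ge m-C$ and $\Pr(f\le m/2)\le Ce^{-cm^2}$. Therefore $\mathbb Ee^{-f^2/2}\le Ce^{-cm^2}$. ∎

*Proof of Proposition 1.* We will choose constants $\Gamma$, $K\ge2$, an integer $p\ge1$ and $\sigma_0$, in that order. Put $M=K^{p+1}$ and $L=\sigma/M$. For $0\le j\le p$, put $\theta_j=K^j/\sigma$ and $r_j=r(\theta_j)$. Note that $\theta_j\le1/(KL)$.

For any of these thresholds $\theta$,

$$\frac{h(y)^4}{h(y/\theta)^2}\le\frac2{1+y^2/\theta^2}+2\theta^2y^2\le2\Big(1+\frac{y^2}{L^2}\Big). \tag{9}$$

If $y\ge K\theta$, the last bound improves by a factor $K^{-2}$.

Let $r=r(\theta)$, and apply (9) to the factors of $J(s^{(r)})$. Each $i\le r$ is the smaller index in at most $2n$ factors, and their arguments are at most $2s_i$. At least $r(K\theta)n/4$ factors have argument at least $K\theta$. Using $1+4z\le4e^z$, we get

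$$\frac{J(s^{(r)})}{J(s^{(r)}/\theta)^{1/2}}\le8^{rn/2}K^{-r(K\theta)n/8}\exp\Big(\frac{n\|s^{(r)}\|_2^2}{2L^2}\Big).$$

Let $\phi(Y)=F(Y)e^{-\|Y\|_F^2/L^2}$, which is the expected term of (3). Under the hypotheses of Lemma 6, it follows that

$$\phi(Y)\le C_1^{rn+1}K^{-r(K\theta)n/8}\exp\big(\sigma\tau_r-c_1\tau_{r'}/\theta'^2\big)\,w_r(Y). \tag{10}$$

Here $C_1,c_1$ are absolute and do not depend on $K$ or $p$. We claim that for any fixed $\Gamma$, the other constants can be chosen so that every $Y$ has an $r$ with

$$\phi(Y)\le C_1e^{-\sigma\tau_r}\,\Gamma^{-rn}w_r(Y). \tag{11}$$

*Case 1: $r_{j+1}\ge r_j/4$ for some $j<p$.* Take $\theta=\theta'=\theta_j$ in (10). Choose $K$ so that $C_1K^{-1/32}\le1/\Gamma$. For large $\sigma_0$, we have $c_1/\theta^2\ge c_1\sigma^2/M^2\ge2\sigma$. This gives (11).

*Case 2: $r_{j+1}<r_j/4$ for all $j<p$.* Take $\theta=\theta_p$ and $\theta'=\theta_1$. This is allowed because $r'=r_1<r_0/4\le n/4$. We have

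$$r\le4^{-p}r_0,\qquad\tau_{r'}\ge\frac{3nr_0}{4\sigma^2},\qquad\tau_r\le\tau_{r'}+nr_1\theta_p^2\le M^2\tau_{r'}.$$

For large $\sigma_0$, the last inequality gives $\sigma\tau_r\le c_1\tau_{r'}/(4\theta'^2)$. Thus

$$\sigma\tau_r-\frac{c_1\tau_{r'}}{\theta'^2}\le-\sigma\tau_r-\frac{c_1\tau_{r'}}{2\theta'^2}\le-\sigma\tau_r-\frac{3c_14^p}{8K^2}\,rn.$$

Choosing $p$ large gives (11).

We now sum (11). Take $\sigma_0\ge\ln C_1$. A nonzero integer matrix has $\tau_0\ge1$. Hence $Y=0$ and the matrices assigned $r=0$ together contribute at most

$$\sum_Ye^{-\sigma\|Y\|_F^2}\le\exp(3n^2e^{-\sigma}).$$

Lemma 5 bounds the remaining terms. For a large enough absolute constant $\Gamma$,

$$\mathbb E\Theta(U)\le\Big(1+C_1\sum_{r\ge1}(C/\Gamma)^{rn}\Big)e^{3n^2e^{-\sigma/40}}\le(1+e^{-4n})\,e^{3n^2e^{-\sigma/40}}.$$

Since $e^{-4n}\le\sigma^{-4}$ and $n\ge2$, the logarithm is at most $n^2\sigma^{-4}$ when $\sigma_0$ is large. ∎

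## Appendix C: Remaining Proofs

*Proof of Lemma 1.* The matrix $U\operatorname{sym}(U^{\mathsf T}V)$ has polar factor $U$, and its distance from $V$ is $\|\operatorname{skew}(U^{\mathsf T}V)\|_F$. Both matrices have singular values at least $1-\rho$. Bound $\mathcal B_\infty(V)-U$ by (T1), and bound $\mathcal B_t(V)-\mathcal B_\infty(V)$ by (1). ∎

*Proof of Proposition 2.* We first make most entries integers, then clip, and then round.

**Coupling.** Suppose that $\sigma\ge\sigma_0$. Given $U$, let $g$ be the density of the dither (2) on the torus $\mathbb R^{n\times n}/\mathbb Z^{n\times n}$. Its Fourier coefficient at $Y$ is the corresponding term of (3) raised to the power $2\pi^2$. By Jensen's inequality and Parseval's identity, its divergence from the uniform law satisfies

$$\int g\ln g\le\ln\int g^2\le\ln\Theta(U).$$

By Proposition 1, the expectation of this quantity is at most $n^2\sigma^{-4}$.

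Draw $\xi$ uniformly on the torus, independently of $U$. Given $U$, both $\xi$ and $-U/\delta-\xi$ are uniform. Use (T5) to couple these two points with matrices $X_1$ and $X_2$, each of which has the conditional law (2). Each coupling disagrees modulo 1 in at most $n^2/\sigma^2$ entries on average. Hence

$$\mathbb E\,\#\{\text{noninteger entries of }U/\delta+X_1+X_2\}\le Cn^2/\sigma^2. \tag{12}$$

If $\sigma<\sigma_0$, take $X_1=X_2=0$, and (12) is trivial.

**Clipping.** Let $\operatorname{clip}_\ell$ truncate entries to $[-\ell,\ell]$. Choose $\ell=C\sqrt{\ln(1/\alpha)}$ so that $\mathbb E(z-\operatorname{clip}_\ell z)^4\le\alpha^{20}$ for $z\sim N(0,1)$. Put $\bar X_i=\operatorname{clip}_{2\sigma\ell}X_i$. Given $U$, the entries of $X_i$ are centered Gaussians with variance at most $4\sigma^2$. Since $\sigma\le1/\alpha$, we get $\mathbb E\|X_i-\bar X_i\|_F^2\le4n^2\alpha^8$.

Let $H$ be a standard Gaussian matrix with polar factor $U$. By invariance, $\mathbb E[H\mid U]=\beta\sqrt n\,U$ for a scalar $\beta$. The singular values of $H$ sum to at least $\|H\|_F^2/\|H\|_2$, so $\beta\ge c$. Define

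$$\bar U=\mathbb E[\operatorname{clip}_\ell H\mid U]/(\beta\sqrt n).$$

Its entries are at most $C\ell/\sqrt n$ in absolute value. Jensen's inequality and (T6) give

$$\mathbb E\|(U-\bar U)/\delta\|_F^2\le Cn^2\alpha^8,\qquad\mathbb E\|U-\bar U\|_2\le C\alpha^5.$$

**Rounding.** Let $Z=\bar U/\delta+\bar X_1+\bar X_2$. Obtain $V/\delta$ by rounding each entry of $Z$ to an adjacent integer, independently and without bias. Claim (3) is immediate.

Put $N=V/\delta-Z$. Given $Z$, the variance of $N_{ij}$ is at most $\operatorname{dist}(Z_{ij},\mathbb Z)$. So (12) and the clipping bounds give

$$\mathbb E\|N\|_F^2\le Cn^2(\sigma^{-2}+\alpha^4)\le Cn^2/\sigma^2.$$

By (2), $\mathbb E\|\operatorname{skew}(U^{\mathsf T}X_i)\|_F^2\le M^2n^2/\sigma^2$. Adding the clipping errors and multiplying by $\delta^2$ proves claim (1).

For claim (2), fix unit vectors $x,y$. Given $U$, the variable $x^{\mathsf T}\bar X_iy$ is distributed as an odd, $2\sigma$-Lipschitz function of standard Gaussians. It is therefore centered and $C\sigma$-subgaussian. Given $Z$, the variable $x^{\mathsf T}Ny$ is centered and $C$-subgaussian by Hoeffding's lemma. By (T7),

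$$\delta\|\bar X_1+\bar X_2+N\|_2\le C\alpha\sigma$$

except with probability $3e^{-4n}\le3\alpha^4$. Finally, Markov's inequality gives $\Pr(\|U-\bar U\|_2>\alpha)\le C\alpha^4$. ∎

*Proof of Theorem 1.* Write $\gamma=\gamma_t$, so that $2-\gamma=2^{-t}\gamma$.

**Upper bound.** Let $C_0\ge1$ be the constant in the norm bound of Proposition 2(2), and put $\kappa=1/(4C_0)$. If $\alpha>\kappa$, take $V=0$. Otherwise, apply Proposition 2 with

$$\sigma=\max\{1,\kappa\alpha^{1-\gamma}\},\qquad\rho=C_0\alpha\sigma\le1/4.$$

Then $\alpha/\sigma\le\alpha^\gamma/\kappa$. If $\sigma>1$, then $2\rho=\alpha^{2-\gamma}/2$ and so $(2\rho)^{2^t}\le\alpha^\gamma$. If $\sigma=1$, then $(2\rho)^{2^t}\le2C_0\alpha\le C\alpha^\gamma$.

On the event $\|V-U\|_2\le\rho$, the matrix $V$ is admissible. By Lemma 1, this event contributes at most $C\alpha^{2\gamma}$ to $\mathcal E_t^2$. On its complement, use $V=0$, which contributes at most $C\alpha^4\le C\alpha^{2\gamma}$.

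**Lower bound.** Put $\varepsilon=\eta\alpha^\gamma$ with $\eta\le1$, and put $\rho=\alpha^{2-\gamma}\in[\alpha,1]$. Suppose that an admissible $V$ with singular values $x_i$ decodes to within $\varepsilon\sqrt n$ of an orthogonal matrix. For finite $t$, Jensen's inequality, (1) and (T2) give

$$\Big(\frac1n\sum_i(1-x_i)^2\Big)^{2^t}\le\frac1n\sum_i(1-\varphi_t(x_i))^2\le\varepsilon^2.$$

Hence $V$ lies within $\rho\sqrt n$ of $\mathrm O(n)$. For $t=\infty$ this holds automatically, since $\rho=1$.

Let $d=n(n-1)/2$. By Lemma 2(3), these matrices lie in $(C/\rho)^d$ balls of radius $2\rho\sqrt n$. By volume, each ball contains at most $(C\rho/\alpha)^{n^2}$ grid points. Each grid point serves a set of $U$ with Haar measure at most $(C\varepsilon)^d$. The probability that any of them serves $U$ is thus at most

$$(C/\rho)^d(C\rho/\alpha)^{2d+n}(C\varepsilon)^d\le(C\eta)^d\alpha^{-n}\le(C'\eta)^d.$$

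Here we used $\rho\varepsilon=\eta\alpha^2$ and $\alpha^{-n}\le e^{n^2}\le e^{4d}$. A small absolute constant $\eta$ makes this probability at most $1/2$. ∎

*Proof of Corollary 1.* (1) Take $\alpha=C_*\sqrt b\,2^{-b}$ with a large constant $C_*$. If $\alpha>1/2$, store zero. Otherwise $\ln(1/\alpha)\le b\le n$, and Proposition 2(3) gives $|V_{ij}/\delta|<2^{b-1}$.

Among the admissible matrices in this range, choose a minimizer of $\|\mathcal B_t(V)-\Omega U\|_F$, breaking ties uniformly. The matrix $\Omega U$ is Haar, and the rule commutes in law with column permutations. So all columns have the same mean squared error, which is at most $C\alpha^{2\gamma_t}$ by Theorem 1. Consequently,

$$\mathbb E\|(\widehat U-U)\Lambda^s\|_F^2\le C\alpha^{2\gamma_t}\|\Lambda^s\|_F^2.$$

Since $\|\widehat U\|_2\le2$, we also have $\|\widehat U\Lambda^s\widehat U^{\mathsf T}-A^s\|_F\le3\|(\widehat U-U)\Lambda^s\|_F$.

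(2) Condition on any randomness of the decoder. By Lemma 2(3), balls of radius $\varepsilon\sqrt n$ around its outputs have total measure at most

$$2^{bn^2}(C\varepsilon)^d\le(16C\,4^b\varepsilon)^d,$$

because $n^2=2d+n$ and $bn\le4d$. Take $\varepsilon=c\,4^{-b}$. ∎

*Proof of Proposition 3.* Successive factorizations differ by a rank-one update, which costs $O(n^2)$ operations [23]. The other work for each column also costs $O(n^2)$.

Each rounding uses a fresh offset. The entries of the residuals $\zeta_k=T(v_k-y_k)$ are therefore independent, uniform on $[-\delta/2,\delta/2]$, and independent of $U$. For $i<k$, we have $\langle u_i,v_k-y_k\rangle=2\operatorname{skew}(U^{\mathsf T}V)_{ik}$. Also $\|P(v_k-y_k)\|_2^2\le\zeta_k^{\mathsf T}D\zeta_k$. Writing $D^{(k)}$ for the pivots at column $k$, we obtain

$$\mathbb E\|\operatorname{skew}(U^{\mathsf T}V)\|_F^2\le\frac{\delta^2}{24}\sum_{k,j}\mathbb ED^{(k)}_{jj}. \tag{13}$$

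Put $q=k-1$ and $m=n-j$. Let $z_i\in\mathbb R^q$ be the rows of the first $q$ columns of $U$, and let $B=\sum_{i>j}z_iz_i^{\mathsf T}$. The Schur complement formula gives

$$D^{(k)}_{jj}-\lambda=\lambda z_j^{\mathsf T}(\lambda I+B)^{-1}z_j\le1.$$

By exchangeability, $\mathbb E[z_jz_j^{\mathsf T}\mid B]=(I-B)/(n-m)$. Summing over the eigenvalues $\mu$ of $B$,

$$\mathbb ED^{(k)}_{jj}-\lambda=\frac1{n-m}\,\mathbb E\sum_\mu\frac{\lambda(1-\mu)}{\lambda+\mu}.$$

There are $(q-m)_+$ zero eigenvalues, and each contributes 1 to the sum. Put $a=\min\{q,m\}$ and $a'=\max\{q,m\}$. The nonzero eigenvalues are the squared singular values of an $a'\times a$ corner of a Haar matrix. The numbers $1/\mu-1$ are thus distributed as the eigenvalues of $S_1^{-1}S_2$, where $S_1,S_2$ are independent Wishart matrices of order $a$ with $a'$ and $n-a'$ degrees of freedom. If $a'-a\ge2$, their expected sum is $a(n-a')/(a'-a-1)$. Hence

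$$\mathbb ED^{(k)}_{jj}\le\lambda+\frac{(q-m)_+}{n-m}+\min\Big\{1,\frac{\lambda n}{(|q-m|-1)_+}\Big\},$$

where the minimum is 1 if its denominator vanishes.

Sum over $0\le q,m<n$. The first term gives $\lambda n^2$, and the second gives exactly $n(n-1)/4$. The third gives at most $3n+2\lambda n^2\ln(e/\lambda)$. Substituting into (13) proves the mean square bound.

For the spectral bound, $\lambda I\preceq T^{\mathsf T}DT\preceq2T^{\mathsf T}T$ gives $\|T^{-1}\|_2\le\sqrt{2/\lambda}$. Let $N$ have columns $U^{\mathsf T}(v_k-y_k)$. By step 1 of the algorithm, $U^{\mathsf T}V-I$ equals $N$ plus the transpose of the strictly lower triangular part of $N$. Given $U$, it is therefore a linear function of the residuals with operator norm at most $2\sqrt{2/\lambda}$. Hoeffding's lemma and (T7), with $\kappa=C\delta/\sqrt\lambda$, finish the proof. ∎
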